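\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Single Crossing Argument for the Robustness of Learning-Based
Contraction Observers on a Convex Training Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned observer satisfies its contraction conditions only approximately, and
only on its training region. Marani, Filho, Feron and Laleg-Kirati gave an
exponential input-to-state stability theorem for such observers, assuming a
constant metric, a convex region, a small contraction residual, bounded noise,
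and a correction term that is Lipschitz in the output. This paper proves their
theorem, with their constants, by showing that the error cannot cross one
explicit curve. The argument uses no Young inequality, Dini derivative, or
Gr\"onwall or comparison lemma. It also tolerates a larger residual and gives a
faster rate. As in the original proof, the estimate must remain in the training
region, and an example shows that the theorem fails if this requirement is
dropped. When an explicit tube around the true state lies in the interior of the
region, the same crossing argument proves that the requirement is met.
\end{abstract}

\section{Introduction}

Contraction theory \cite{LS} reduces the design of a nonlinear observer to a
matrix partial differential inequality (MPDI) for a correction term and a metric
\cite{BAA}. Since this inequality is hard to solve, it was proposed in
\cite{MFAL} to train a neural network on it, with the Euclidean metric. Marani,
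Filho, Feron and Laleg-Kirati \cite{MFFL} learn the metric as well. Their main
theorem \cite[Theorem~3]{MFFL} asserts that the estimation error is
exponentially input-to-state stable (E-ISS) with respect to learning errors,
process noise and measurement noise. Its proof differentiates a quadratic
Lyapunov function, treats three cross terms by Young's inequality, integrates
the Jacobian along a segment, and invokes the comparison lemma
\cite[Lemma~3.4]{Khalil}.

A shorter route estimates the norm of the error instead of its square. It goes
back to Dahlquist \cite{Dahlquist} and Lozinskii \cite{Lozinskii}, and it is
standard for contracting systems, where a learning error is regarded as a
disturbance \cite{DH,LS,TCS}. However, the norm is not differentiable at zero.
Davydov, Jafarpour and Bullo \cite{DJB}, who allow general norms, therefore use
Dini derivatives and a nonsmooth Gr\"onwall inequality. The closest proof that we
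know is that of Berin-Costain, Liu and Morris \cite[Theorem~2]{BLM}, for a
different learned observer. It bounds the derivative of the norm, treats the
zeros of the error separately, and applies the comparison lemma. An exit-time
argument then keeps the error in a tube of fixed radius, where contraction is
available.

We observe that this last step can do the work of the two before it. If the
fixed radius is replaced by the desired error bound, the exit-time argument
proves the bound and the confinement together. Moreover, it only visits times at
which the error is nonzero. Table~\ref{tab} records what is saved.

\begin{table}[ht]
\centering
\caption{Steps used in the three proofs.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Step & \cite{MFFL} & \cite{BLM} & This paper\\
\hline
From the Jacobian to a difference & integral & integral & mean value theorem\\
Young's inequality & yes & no & no\\
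Dini derivative at zero error & no & yes & no\\
Comparison lemma & yes & yes & no\\
Crossing argument & no & yes & yes\\
\hline
Confinement proved under a tube condition & no & yes & yes\\
\hline
\end{tabular}
\end{table}

The ingredients are classical, as is the form of the resulting bound. The use of
the scalar mean value theorem follows Demidovich's argument as presented in
\cite{PPWN}, and crossing arguments are the usual way to prove comparison
theorems \cite{Walter}. We claim a proof with fewer steps, not a new technique.
Under the assumptions of Section~\ref{sec:prelim}, we obtain the following.
\begin{itemize}
\item A self-contained proof of the E-ISS theorem of \cite{MFFL}, with its
threshold and its constants, for as long as the estimate remains in the training
region.
\item From the same argument, a larger threshold, a faster rate, and a sufficient
condition for the estimate to remain in that region.
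\item The corresponding result for non-autonomous systems whose input-dependent
term has a small enough Lipschitz constant.
\end{itemize}

Section~\ref{sec:prelim} sets out the assumptions and the estimate to be proved.
Section~\ref{sec:robust} contains the proof, and Section~\ref{sec:input} adds
inputs. Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and
its induced matrix norm, and $\operatorname{He}\{M\}=\frac12(M+M^T)$. The
symmetric matrix $P\succ0$ has extreme eigenvalues $\lmin$ and $\lmax$. It
defines the norm $\norm{z}_P=(z^TPz)^{1/2}$, so that
$\sqrt{\lmin}\,\norm{z}\le\norm{z}_P\le\sqrt{\lmax}\,\norm{z}$. We set
$\eta_0=\sqrt{\lmax/\lmin}$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Background on learning-based contraction observers}

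The system and its observer are
\begin{equation}\label{model}
\dot x=f(x)+w(t),\qquad y_e=h(x)+v(t),\qquad
\dot{\hat x}=f(\hat x)+k(\hat x,y_e),
\end{equation}
with $x,\hat x\in\mathbb R^n$ and $y_e\in\mathbb R^p$. The maps $f$, $h$, $k$ are
of class $\mathcal C^1$, the noises $w$, $v$ are measurable, and solutions are
locally absolutely continuous. The correction term $k$ and the metric $P$ are the
learned objects denoted by $\hat k_\theta$ and $\hat P$ in \cite{MFFL}. Put
\[
e=x-\hat x,\qquad
J(z,y)=\frac{\partial f}{\partial z}(z)+\frac{\partial k}{\partial z}(z,y).
\]

\begin{ass}\label{ass:plant}
The set $\mathcal X\subset\mathbb R^n$ is compact and convex, and
$\mathcal Y\subset\mathbb R^p$. For all $t\ge0$,
\[
x(t)\in\mathcal X,\qquad h(x(t))\in\mathcal Y,\qquad
\norm{w(t)}\le\bar w,\qquad \norm{v(t)}\le\bar v.
\]
\end{ass}

\begin{ass}\label{ass:lip}
There is $\kappa_y>0$ such that
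$\norm{k(z,y_1)-k(z,y_2)}\le\kappa_y\norm{y_1-y_2}$ for all $z\in\mathcal X$ and
$y_1,y_2\in\mathbb R^p$.
\end{ass}

\begin{ass}\label{ass:res}
There are $c>0$ and $\Delta,\varepsilon\ge0$ such that, for all
$(z,y)\in\mathcal X\times\mathcal Y$,
\begin{equation}\label{res}
\operatorname{He}\{PJ(z,y)\}+cP\preceq\Delta I,\qquad
\norm{k(z,h(z))}\le\varepsilon.
\end{equation}
\end{ass}

\subsection{Problem Statement}

Theorem~3 of \cite{MFFL} assumes \eqref{res} with the particular values
\begin{equation}\label{values}
\Delta=\delta+\lmax\sqrt{n+p}\,\rho\,(l_f+\kappa_2),\qquad
\varepsilon=\bar\varepsilon+\kappa_{1x}\sqrt n\,\rho.
\end{equation}
Here $\delta$ and $\bar\varepsilon$ are the residuals on a validation grid of
resolution $\rho$, and $l_f,\kappa_2,\kappa_{1x}$ are Lipschitz constants (see
Section~\ref{sec:learning}). The goal is to show that the condition
\begin{equation}\label{threshold}
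\delta<\bar\delta\triangleq
\lmin(c-\lmax)-\lmax\sqrt{n+p}\,\rho\,(l_f+\kappa_2)
\end{equation}
implies
\begin{equation}\label{iss}
\norm{e(t)}\le\eta_0\norm{e(0)}\exp(-\eta_1t)
+\eta_2\varepsilon+\eta_3\bar w+\eta_4\bar v,
\end{equation}
with the constants given in \cite{MFFL}:
\begin{equation}\label{constants}
\eta_1=c-\frac{\Delta}{\lmin}-\lmax,\qquad
\eta_2=\eta_3=\frac{1}{2\sqrt{\eta_1\lmin}},\qquad
\eta_4=\kappa_y\eta_2.
\end{equation}

The proof in \cite{MFFL} takes $(\hat x,h(x))\in\mathcal X\times\mathcal Y$ when
it applies \eqref{res}, although the statement does not list
$\hat x(t)\in\mathcal X$ as a hypothesis. We make this condition explicit, since
Section~\ref{sec:example} shows that \eqref{iss} can fail without it.

\section{Robustness analysis of the learning-based contraction observer}
\label{sec:robust}

\subsection{Learning error bounds}\label{sec:learning}

The theorems below take \eqref{res} as a hypothesis and do not depend on this
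subsection. For completeness, we recall from \cite[Proposition~1]{MFFL} how the
values \eqref{values} arise.

\begin{proposition}
Suppose that every point of $\mathcal X\times\mathcal Y$ is within distance
$\rho$, in the maximum norm, of a point of a finite set
$\mathcal V\subset\mathcal X\times\mathcal Y$. Suppose that \eqref{res} holds on
$\mathcal V$ with $(\delta,\bar\varepsilon)$ in place of $(\Delta,\varepsilon)$.
Let $\partial f/\partial z$ and $z\mapsto k(z,h(z))$ be Lipschitz on $\mathcal X$
with constants $l_f$ and $\kappa_{1x}$, and let $\partial k/\partial z$ be
Lipschitz on $\mathcal X\times\mathcal Y$ with constant $\kappa_2$. Then
\eqref{res} holds on $\mathcal X\times\mathcal Y$ with the values \eqref{values}.
\end{proposition}

\begin{proof}
Passing from $(z,y)$ to such a point of $\mathcal V$ changes $J$ by at most
$(l_f+\kappa_2)\sqrt{n+p}\,\rho$ in norm. It therefore changes
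$\operatorname{He}\{PJ\}$ by at most $\lmax$ times this amount. It changes
$k(z,h(z))$ by at most $\kappa_{1x}\sqrt n\,\rho$.
\end{proof}

\subsection{Exponential input-to-state stability}

Define
\[
a=c-\frac{\Delta}{\lmin},\qquad
b=\sqrt{\lmax}\,(\varepsilon+\bar w+\kappa_y\bar v).
\]
For $a>0$, the curve that the error cannot cross is
\[
r(t)=\norm{e(0)}_P\exp(-at)+\frac ba\bigl(1-\exp(-at)\bigr).
\]
It satisfies $r\ge0$, $r(0)=\norm{e(0)}_P$ and $\dot r=b-ar$. On an interval
$[0,T)$, $T\le\infty$, on which $\hat x$ is defined, we consider two alternative
conditions:
\begin{itemize}
\item[(C1)] $\hat x(t)\in\mathcal X$ for all $t\in[0,T)$;
\item[(C2)] the ellipsoid $\{z:\norm{z-x(t)}_P\le r(t)\}$ lies in the interior of
$\mathcal X$ for all $t\in[0,T)$.
\end{itemize}
The first is the one used in \cite{MFFL}. The second involves the trajectory
$\hat x$ only through its initial value.

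\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:plant}--\ref{ass:res} hold with $a>0$, and assume
\textup{(C1)} or \textup{(C2)}. Then $\norm{e(t)}_P\le r(t)$ on $[0,T)$.
\end{theorem}

\begin{proof}
Suppose that $\norm{e(t_1)}_P>r(t_1)$. Let $t_0$ be the last time before $t_1$ at
which $\norm{e}_P=r$. Then $\norm{e}_P>r\ge0$ on $(t_0,t_1]$. We may assume that
$\hat x\in\mathcal X$ on this interval. Under (C1) this is given. Under (C2),
$\hat x(t_0)$ is an interior point of $\mathcal X$, and we move $t_1$ closer to
$t_0$.

At almost every time in $(t_0,t_1]$, with $y=h(x)$ and $F=f+k(\cdot,y)$,
equation \eqref{model} reads
\[
\dot e=F(x)-F(\hat x)+d,\qquad
d=w-k(x,y)+\bigl[k(\hat x,y)-k(\hat x,y+v)\bigr].
\]
The three terms of $d$ have norms at most $\bar w$, $\varepsilon$ and
$\kappa_y\bar v$, so $\norm{d}_P\le b$. The mean value theorem for
$s\mapsto e^TPF(\hat x+se)$ on $[0,1]$ gives a point $\xi$ between $\hat x$ and
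$x$, hence in $\mathcal X$, such that
\[
e^TP\bigl[F(x)-F(\hat x)\bigr]=e^TPJ(\xi,y)e
\le-c\norm{e}_P^2+\Delta\norm{e}^2\le-a\norm{e}_P^2.
\]
Since $e\ne0$, the chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{key}
\frac{d}{dt}\norm{e}_P=\frac{e^TP\dot e}{\norm{e}_P}
\le b-a\norm{e}_P<b-ar=\dot r.
\end{equation}
Thus the absolutely continuous function $\norm{e}_P-r$ decreases on $[t_0,t_1]$.
But it is zero at $t_0$ and positive at $t_1$, a contradiction.
\end{proof}

\begin{theorem}[{the E-ISS theorem of \cite{MFFL}}]\label{th:iss}
Let Assumptions \ref{ass:plant}--\ref{ass:res} hold with the values
\eqref{values}, let $\delta<\bar\delta$, and assume \textup{(C1)} or
\textup{(C2)}. Then the constants \eqref{constants} are positive and \eqref{iss}
holds on $[0,T)$.
\end{theorem}

\begin{proof}
We have $\eta_1=(\bar\delta-\delta)/\lmin>0$ and $a=\eta_1+\lmax$.
Theorem~\ref{th:main} gives
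\begin{equation}\label{sharp}
\norm{e(t)}\le\frac{r(t)}{\sqrt{\lmin}}
\le\eta_0\norm{e(0)}\exp(-at)
+\frac{\eta_0}{a}\,(\varepsilon+\bar w+\kappa_y\bar v).
\end{equation}
Now $a\ge\eta_1$, and $a\ge2\sqrt{\eta_1\lmax}$ yields $\eta_0/a\le\eta_2$.
\end{proof}

\begin{remark}
If the inclusion in (C2) holds for all $t\ge0$, Theorem~\ref{th:main} keeps
$\hat x$ in the compact set $\mathcal X$ throughout its maximal interval of
existence. The estimate then exists, and satisfies the bound, for all $t\ge0$.
\end{remark}

\begin{remark}
The bound \eqref{sharp} needs only $a>0$ in place of \eqref{threshold}, that is,
$\delta<\bar\delta+\lmin\lmax$. Its rate exceeds $\eta_1$ by $\lmax$. In
particular, the training constraint $\lmax<c$ imposed in \cite[Section~6]{MFFL}
is not needed for E-ISS.
\end{remark}

\begin{remark}
Three details matter when comparing with the text of \cite{MFFL}.
\begin{itemize}
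\item[(i)] Its statement prints $\bar\varepsilon+\kappa_{1x}/N$, with $N$ the
number of collocation points, where its proof has the quantity $\varepsilon$ of
\eqref{values}. The statement asserts only the existence of constants, so the
printed form follows on multiplying $\eta_2$ by $\max\{1,N\sqrt n\,\rho\}$.
\item[(ii)] Its proof also uses $\Delta\ge0$. If \eqref{values} gives $\Delta<0$,
then \eqref{res} holds with $\Delta=0$, and \eqref{sharp} still gives E-ISS, with
$a=c$.
\item[(iii)] With the weights chosen there, the three Young inequalities produce
$\frac32e^TP^2e$ rather than $e^TP^2e$. Its last differential inequality then
gives the gain $1/\sqrt{2\eta_1\lmin}$ rather than $\eta_2$.
Theorem~\ref{th:iss} shows that the announced constants are nevertheless valid.
\end{itemize}
\end{remark}

\section{Extension to non-autonomous nonlinear systems}\label{sec:input}

Following \cite[Section~4]{MFFL}, write the dynamics with input $u(t)$ as
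$f(x)+\Phi(x,u)$, where $f$ corresponds to the constant input used in training.
Thus $\Phi(x,u)$ is added to $\dot x$, and $\Phi(\hat x,u)$ to $\dot{\hat x}$, in
\eqref{model}.

\begin{corollary}
Let $\Phi(\cdot,u)$ be Lipschitz on $\mathcal X$ with constant $l_\Phi$,
uniformly in $u$. Then Theorem~\ref{th:main} holds for the system with input,
with $a$ replaced by $a_u=a-\eta_0l_\Phi$ both in its hypotheses and in $r$.
\end{corollary}

\begin{proof}
The additional term in $\dot e$ satisfies
$\norm{\Phi(x,u)-\Phi(\hat x,u)}_P\le\eta_0l_\Phi\norm{e}_P$. Hence \eqref{key}
holds with $a_u$ in place of $a$, and the rest of the proof is unchanged.
\end{proof}

The loss of rate in \cite{MFFL} is $\eta_0^2l_\Phi\ge\eta_0l_\Phi$. Under (C1) or
(C2), the case $\Delta=b=0$ therefore gives \cite[Theorem~2]{MFFL}. If
$\eta_1'=\eta_1-\eta_0^2l_\Phi$ is positive, then $a_u\ge\eta_1'+\lmax$, and the
proof of Theorem~\ref{th:iss} gives \eqref{iss} with $\eta_1'$ in place of
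$\eta_1$ throughout. This is the estimate announced in \cite[Remark~2]{MFFL}.

\section{Illustrative Example}\label{sec:example}

Take $n=p=1$ and $\mathcal X=\mathcal Y=[-1,1]$, with
\[
h(x)=x,\qquad k(z,y)=y-z,\qquad P=\tfrac12,\qquad c=1.
\]
Let $f\ge0$ be smooth, with $f=0$ on $[-1,1]$ and $f(z)=z^2$ for $z\ge2$. Choose
$x(0)=\hat x(0)=0$, $\bar w=0$ and $v\equiv\bar v$, so that $x\equiv0$.
Assumptions \ref{ass:plant}--\ref{ass:res} hold with $\kappa_y=1$ and
$\Delta=\varepsilon=0$. Condition \eqref{threshold} holds as well, because
$\delta=0$, $\lmax<c$, and $l_f$, $\kappa_2$ can be taken arbitrarily small.

If $\bar v\le1$, then (C2) holds and $\hat x(t)=\bar v(1-\exp(-t))$. Hence
$\norm{e(t)}_P=r(t)$ for all $t$, and the bound of Theorem~\ref{th:main} is
attained.

If $\bar v=3$, then $\dot{\hat x}=f(\hat x)+3-\hat x$. This is at least $1$ for
$\hat x\le2$ and at least $\hat x^2/2$ for $\hat x\ge2$. The estimate leaves
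$\mathcal X$ and escapes to infinity in finite time. Thus no bound of the form
\eqref{iss} follows from Assumptions \ref{ass:plant}--\ref{ass:res} and
\eqref{threshold} alone.

\section{Conclusion}\label{sec:conclusion}

The E-ISS theorem of \cite{MFFL} follows from one application of the mean value
theorem and one crossing argument, for as long as the estimate remains in the
convex training region. The proof recovers the announced constants, improves the
threshold and the rate, and establishes confinement under the tube condition
(C2). It relies on the metric being constant. State-dependent learned metrics
are not covered here and are a natural next case.

\end{document}
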